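# A Short Proof of the Dichotomy for Guarded Ontology-Mediated Queries of Bounded Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

Barceló, Dalmau, Feier, Lutz and Pieris classified the recursively enumerable classes of ontology-mediated queries (OMQs) built from guarded tuple-generating dependencies and unions of conjunctive queries over schemas of bounded arity. Evaluation is fixed-parameter tractable if the OMQs are equivalent to OMQs of bounded treewidth, and W[1]-hard otherwise. We give a short proof of this dichotomy. Instead of constructing a database that closely mirrors the query, we apply a variant of Grohe's clique construction repeatedly, until one application is a correct reduction. The proof uses no cores, unravelings, diversifications or automata, and only the arity of the data schema has to be bounded. For recursively enumerable classes of bounded arity, it also yields their lower bounds for querying under guarded constraints, and under frontier-guarded constraints with boundedly many head atoms.

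## 1 Introduction

An ontology-mediated query (OMQ) consists of a database query, an ontology, and a data schema that says which relations may occur in the input. Its answers are the tuples that follow logically from the input and the ontology. We consider the language $(\mathbb G,\mathbb{UCQ})$, in which the ontology is a set of guarded tuple-generating dependencies (TGDs) and the query is a union of conjunctive queries (UCQ). The question is which classes of OMQs are fixed-parameter tractable when the parameter is the size of the OMQ.

**The Limits of Efficiency.** Grohe [13] settled the case of recursively enumerable classes of conjunctive queries of bounded arity, without an ontology. Unless FPT = W[1], the tractable classes are those of bounded treewidth modulo equivalence. This was extended to the description logic $\mathcal{ELHI}_\bot$ in [6], and to guarded TGDs by Barceló, Dalmau, Feier, Lutz and Pieris [5]. The latter theorem, their Main Result I, is our subject.

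**The Known Proofs.** The lower bound is the hard part. Grohe's reduction starts from the core of the query, read as a database. For an OMQ this may not be a legal input, since the query can use relations outside the data schema.

The proof in [5] manufactures a substitute. It removes existential quantifiers from the ontology and picks a database that is minimal with respect to injective matches of the query. It untangles this database by a minimal diversification, attaches guarded unravelings, and traces paths of the query through the result. Tree automata and guarded second-order logic make these choices effective. Feier [12] later gave a modular proof that uses Grohe's theorem as a black box and also treats unbounded arity. It too goes through minimal databases, diversifications and guarded unravelings.

**Our Results.** We prove the dichotomy of [5] in full, for recursively enumerable classes whose data schemas have bounded arity (Theorem 3.1). Queries need not be Boolean, and hardness is under many-one reductions.

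The idea is as follows. Grohe's construction can be aimed at any one injective match of a query of large treewidth. For a graph without a $k$-clique, it produces a database that projects to the original one and has no match above the chosen one. If the query fails in all databases obtained in this way, we have a reduction. If not, we move to one in which it holds and aim at the next match. The number of matches may grow along the way, but they all project to the finitely many matches in the first database. For a suitable first database, the process must therefore end in a reduction (Lemma 4.1).

This argument does not mention the ontology. Guardedness serves only to show that derived facts are local and are preserved by the construction. Section 6 applies the same argument to integrity constraints.

**Borrowed Techniques.** Our product is a simplified form of the variant of Grohe's database that [5, Section 7] uses for frontier-guarded constraints. The idea of extending small cliques in order to satisfy TGDs also comes from there. Encoding a clique along connected sets goes back to [13, 14]; see also [1]. The choice of the first database is a relative of the minimization in [6]. Lemma 5.1 is a form of the standard locality of the guarded chase [7, 8] and of the resulting rewritings [3]. Proposition 3.4 is in the spirit of the locally consistent, unsolvable instances of [2]. Our contribution is the iteration in Lemma 4.1, and the observation that the same product supplies both effectivity and the upper bound.

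## 2 Preliminaries

**Databases and Queries.** A *schema* is a finite set of relation symbols. An *instance* is a set of facts, and a *database* is a finite instance. We write $\mathrm{dom}(I)$ for the constants of $I$, and $I|_X$ for the facts of $I$ whose constants all lie in $X$. Graphs are finite and simple, and $[k]=\{1,\dots,k\}$.

A *conjunctive query* (CQ) $p(\bar x)$ is a finite set of constant-free atoms with a tuple $\bar x$ of *answer variables* occurring in them. Its other variables are *existential*. We also view $p$ as a database. A *match* of $p$ in $(I,\bar c)$ is a homomorphism $p\to I$ that sends $\bar x$ to $\bar c$. A UCQ $q$ is a finite union of CQs with equally long answer tuples, and $\bar c\in q(I)$ means that some disjunct has a match in $(I,\bar c)$.

The *Gaifman graph* of a CQ joins two variables if they share an atom. As in [5], the *treewidth* of the CQ is that of the subgraph induced by the existential variables. The treewidth of a UCQ is the maximum over its disjuncts. We write $q_w$ for the union of the disjuncts of $q$ that have treewidth at most $w$.

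A UCQ is *closed under contractions* if replacing an existential variable of a disjunct by another of its variables always gives a disjunct, up to renaming.

**TGDs and the Chase.** A TGD is a constant-free sentence $\forall\bar x\bar y\,(\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z))$, where the *body* $\phi$ and the *head* $\psi$ are conjunctions of atoms. It is *guarded* if its body is empty or has an atom, the *guard*, that contains all body variables. For a finite set $\Sigma$ of TGDs, we write $D,\Sigma\models\varphi$ if $\varphi$ holds in every instance that contains $D$ and satisfies $\Sigma$.

A *chase step* takes a homomorphism from a body to the current instance and adds the head, with fresh constants (*nulls*) for $\bar z$. A fair sequence of steps from $D$ yields an instance $\mathrm{chase}(D,\Sigma)$ that satisfies $\Sigma$. Every homomorphism from $D$ to a model of $\Sigma$ extends to this instance [7, 11]. Hence $D,\Sigma\models q(\bar c)$ iff $\bar c\in q(\mathrm{chase}(D,\Sigma))$, and such entailments are preserved by homomorphisms between databases.

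**Ontology-mediated Queries.** An OMQ from $(\mathbb G,\mathbb{UCQ})$ is a triple $Q=(\mathbf S,\Sigma,q)$. Here $\mathbf S$ is the *data schema*, and the guarded TGDs $\Sigma$ and the UCQ $q$ are over a schema $\mathbf T\supseteq\mathbf S$. For an $\mathbf S$-database $D$, the set $Q(D)$ consists of the tuples $\bar c$ over $\mathrm{dom}(D)$ with $D,\Sigma\models q(\bar c)$.

Two OMQs with data schema $\mathbf S$ are *equivalent* if they agree on all $\mathbf S$-databases. The class $(\mathbb G,\mathbb{UCQ})^\equiv_w$ contains the OMQs that are equivalent to one from $(\mathbb G,\mathbb{UCQ})$ whose UCQ has treewidth at most $w$. The problem p-OMQ-Evaluation$(\mathbb O)$ asks whether $\bar c\in Q(D)$, given $Q\in\mathbb O$, $D$ and $\bar c$. Its parameter is the size $\|Q\|$.

For convenience, we allow a CQ to be empty or to repeat answer variables. An OMQ can dispense with both at no cost in treewidth. Add fresh predicates with the guarded TGDs $\top\to\mathsf{True}$ and $R(x_1,\dots,x_j)\to\mathsf{Eq}(x_i,x_i)$ for $R\in\mathbf S$ and $i\in[j]$. Then use $\mathsf{True}$ for the empty CQ and $\mathsf{Eq}$ to equate answer variables.

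**Known Results.** Apart from the chase, the proof of the dichotomy uses four results.

- **(F1)** For guarded $\Sigma$ and a UCQ $q$, it is decidable whether $D,\Sigma\models q(\bar c)$ [7].
- **(F2)** For fixed $w$, deciding $\bar c\in q(D)$ for UCQs $q$ of treewidth at most $w$ takes time polynomial in $\|q\|+\|D\|$ [9].
- **(F3)** Deciding whether a graph has a $k$-clique, with parameter $k$, is W[1]-hard [10].
- **(F4)** For every $k$ there is $w(k)\ge1$ such that every graph of treewidth above $w(k)$ has the $k\times k$ grid as a minor [15]. That is, it has disjoint non-empty connected vertex sets $B_{uv}$, for $u,v\in[k]$, with an edge between $B_{uv}$ and $B_{u'v'}$ whenever $|u-u'|+|v-v'|=1$.

## 3 The Proof in a Nutshell

**Theorem 3.1 (Main Result).** *Fix $r\ge1$. Let $\mathbb O$ be a recursively enumerable class of OMQs from $(\mathbb G,\mathbb{UCQ})$ whose data schemas have arity at most $r$.*

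1. *If $\mathbb O\subseteq(\mathbb G,\mathbb{UCQ})^\equiv_w$ for some $w\ge1$, then p-OMQ-Evaluation$(\mathbb O)$ is in FPT.*
2. *Otherwise, it is W[1]-hard under fpt-reductions.*

*In particular, if FPT $\ne$ W[1], the condition in (1) characterizes membership in FPT.*

From now on, $Q$ ranges over OMQs from $(\mathbb G,\mathbb{UCQ})$ with data schemas of arity at most $r$, and $s=2r$.

**A Product with a Graph.** A *$k$-labelling* of an instance $I$ assigns a set $\lambda(a)\subseteq[k]$ to each constant $a$, so that every fact has at most $s$ labels. Here the labels $\lambda(\alpha)$ of a fact or tuple $\alpha$ are those of its constants.

For a graph $G$ and $L\subseteq[k]$, an *$L$-clique* is a map $\eta:L\to V(G)$ that sends distinct labels to adjacent vertices. If $\lambda(a)\subseteq L$, put $a^\eta=(a,\eta|_{\lambda(a)})$, and extend this notation to tuples and facts. We identify $(a,\emptyset)$ with $a$, so unlabelled constants keep their names. The *product* of the labelled instance $I$ with $G$ is

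$$I_G=\{\alpha^\eta\mid \alpha\in I\text{ and }\eta\text{ is a }\lambda(\alpha)\text{-clique of }G\}.$$

A vertex is *universal* if it is adjacent to all other vertices. A graph is *$t$-padded* if it has at least $t$ universal vertices, and *padded* if it is $s$-padded. Three properties are immediate.

- **(P1)** The projection $\pi(a,\eta)=a$ is a homomorphism $I_G\to I$.
- **(P2)** If $\alpha\in I$ and $\eta$ is an $L$-clique with $L\supseteq\lambda(\alpha)$, then $\alpha^\eta\in I_G$. In particular, a $k$-clique of $G$ gives a homomorphism $I\to I_G$ that fixes the unlabelled constants.
- **(P3)** If $G$ is $t$-padded, $L\subseteq L'$ and $|L'|\le t$, then every $L$-clique extends to an $L'$-clique. Indeed, the new labels can be sent to distinct unused universal vertices.

**Definition 3.2 (Gadget).** A *$k$-gadget* for $Q=(\mathbf S,\Sigma,q)$ consists of an $\mathbf S$-database $D$, a tuple $\bar c\in Q(D)$, and a $k$-labelling $\lambda$ of $D$ with $\lambda(\bar c)=\emptyset$, such that $\bar c\notin Q(D_G)$ for every padded graph $G$ without a $k$-clique.

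By (P2), a gadget satisfies the following for all padded $G$:

$$\bar c\in Q(D_G)\iff G\text{ has a }k\text{-clique}.\tag{1}$$

The next three statements show that the existence of gadgets determines the complexity.

**Proposition 3.3.** *Fix $k$. The OMQs without a $k$-gadget belong to $(\mathbb G,\mathbb{UCQ})^\equiv_{w(k)}$, and their evaluation problem is in FPT.*

**Proposition 3.4.** *If $Q\in(\mathbb G,\mathbb{UCQ})^\equiv_w$, then $Q$ has no $k$-gadget for $k=s(w+1)+1$.*

**Proposition 3.5.** *If $\mathbb O$ is recursively enumerable and, for every $k$, some $Q\in\mathbb O$ has a $k$-gadget, then p-OMQ-Evaluation$(\mathbb O)$ is W[1]-hard.*

*Proof of Theorem 3.1.* In case (1), Proposition 3.4 gives a $k$ for which no member of $\mathbb O$ has a $k$-gadget, and Proposition 3.3 gives the algorithm. In case (2), Proposition 3.3 shows that for every $k$ some member has a $k$-gadget, so Proposition 3.5 applies. ∎

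## 4 The Key Lemma

We first find gadgets for plain UCQs, over any class of databases that is closed under products.

**Lemma 4.1.** *Let $k\ge1$, $w=w(k)$ and $t\ge s$. Let $\mathcal K$ be a class of databases whose facts have at most $r$ distinct constants each. Assume that $A_G\in\mathcal K$ for every $A\in\mathcal K$, every $k$-labelling of $A$ and every $t$-padded $G$. Let $q$ be a UCQ, closed under contractions, that differs from $q_w$ on some member of $\mathcal K$.*

*Then there are $A\in\mathcal K$, $\bar c\in q(A)$ and a $k$-labelling $\lambda$ of $A$ with $\lambda(\bar c)=\emptyset$, such that $\bar c\notin q(A_G)$ for every $t$-padded graph $G$ without a $k$-clique.*

*Proof.* Call $(A,\bar c)$ *bad* if $A\in\mathcal K$ and $\bar c\in q(A)\setminus q_w(A)$. Its *rank* is the least number of variables of a disjunct of $q$ that has a match in it. Ranks are bounded, so there is a bad pair $(A_0,\bar c)$ of maximum rank $d$. List all pairs

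$$(p_1,h_1),\dots,(p_N,h_N)$$

in which $p_i$ is a disjunct with at most $d$ variables and $h_i$ is a match of $p_i$ in $(A_0,\bar c)$.

*One labelling per match.* Fix $i$. If $y$ is an existential variable of $p_i$ and $z$ is any other variable, then $h_i(y)\ne h_i(z)$. Otherwise, replacing $y$ by $z$ would give a matching disjunct with fewer than $d$ variables.

Since $(A_0,\bar c)$ is bad, $p_i$ has treewidth above $w$. Its existential variables thus contain sets $B_{uv}$ as in (F4). Put $\lambda_i(h_i(y))=\{u,v\}$ for $y\in B_{uv}$, and leave the other constants of $A_0$ unlabelled. By the previous paragraph, $\lambda_i$ is well defined and $\lambda_i(\bar c)=\emptyset$.

The variables $x$ with $u\in\lambda_i(h_i(x))$ form the set $X^i_u=\bigcup_v(B_{uv}\cup B_{vu})$, a row together with a column. Therefore:

$(*)$ each $X^i_u$ is connected in the Gaifman graph of $p_i$, and $X^i_u\cap X^i_v\neq\emptyset$ for all $u,v\in[k]$.

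*Iterating the product.* Suppose that the lemma fails. We construct $A_1,\dots,A_N\in\mathcal K$ with $\bar c\in q(A_i)$, and homomorphisms $\rho_i:A_i\to A_0$ that fix $\bar c$. Let $\rho_0$ be the identity.

The map $\lambda_i\circ\rho_{i-1}$ gives each constant of $A_{i-1}$ at most two labels, so it is a $k$-labelling. It leaves $\bar c$ unlabelled. As the lemma fails, there is a $t$-padded graph $G_i$ without a $k$-clique such that, for this labelling, $\bar c\in q((A_{i-1})_{G_i})$. Put $A_i=(A_{i-1})_{G_i}$ and $\rho_i=\rho_{i-1}\circ\pi$.

*Extracting a clique.* The pair $(A_N,\bar c)$ is bad, since a match of $q_w$ would project to $A_0$. Its rank is thus at most $d$, so some disjunct $p$ with at most $d$ variables has a match $g$ in it. Then $(p,\rho_N\circ g)=(p_i,h_i)$ for some $i$.

Project $g$ down to $A_i$. The resulting homomorphism sends each variable $x$ to a pair $(a_x,\eta_x)$, where $\eta_x$ is a $\lambda_i(h_i(x))$-clique of $G_i$. If $x$ and $x'$ share an atom, then $\eta_x$ and $\eta_{x'}$ are restrictions of one clique, so they agree on common labels.

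By $(*)$, $\eta_x(u)$ is therefore the same vertex $b_u$ for all $x\in X^i_u$. For $u\ne v$, any $x\in X^i_u\cap X^i_v$ shows that $b_u$ and $b_v$ are adjacent. So $b_1,\dots,b_k$ is a $k$-clique of $G_i$, a contradiction. ∎

## 5 Guardedness

Let $Q=(\mathbf S,\Sigma,q)$ be over $\mathbf T$, and let $n$ be the largest number of atoms in a disjunct of $q$.

### 5.1 Derived Facts Are Local

For an $\mathbf S$-database $D$, let $D^+$ be the set of $\mathbf T$-facts over $\mathrm{dom}(D)$ that are entailed by $D$ and $\Sigma$. A set is *guarded in $D$* if it is empty or is the set of constants of a fact of $D$.

Let $q^*$ be the union, up to renaming, of all CQs $p(\bar x)$ over $\mathbf T$ with at most $rn$ variables such that $p,\Sigma\models q(\bar x)$. It is computable by (F1). It is closed under contractions because homomorphisms preserve entailment.

**Lemma 5.1.** *For every $\mathbf S$-database $D$:*

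1. *The constants of each fact of $D^+$ lie in a set guarded in $D$, and $D^+$ can be computed in time $f(\|Q\|)\cdot\|D\|^{O(1)}$ for a computable $f$.*
2. *$Q(D)=q^*(D^+)$.*

*Proof.* Start with $A=D$. While there are a guarded set $X$ and a fact $\beta\notin A$ over $X$ with $A|_X,\Sigma\models\beta$, add $\beta$ to $A$. There are at most $|D|+1$ guarded sets, each with at most $r$ constants. By (F1), the procedure ends within the stated time. Clearly $A\subseteq D^+$.

For each guarded $X$, let $C_X=\mathrm{chase}(A|_X,\Sigma)$, using disjoint nulls for different $X$. Put $I=\bigcup_X C_X$. A fact of $I$ without nulls is entailed by some $A|_X$ and $\Sigma$, so it is in $A$. It follows that a fact of $I$ with all its constants in $\mathrm{dom}(C_X)$ belongs to $C_X$: either it contains a null of $C_X$, or it is in $A|_X$.

Hence a homomorphism from a TGD body to $I$ lands entirely in any $C_X$ that contains the image of the guard, and the head is satisfied there. Empty bodies are handled by $C_\emptyset$. So $I$ is a model of $D$ and $\Sigma$. Thus $D^+\subseteq I$, which gives $D^+=A$ and proves (1).

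For (2), a match of $q^*$ in $(D^+,\bar c)$ gives $D^+,\Sigma\models q(\bar c)$, and so $\bar c\in Q(D)$.

Conversely, let $\bar c\in Q(D)$. Then $q$ has a match in $(I,\bar c)$, and it lies within at most $n$ of the instances $C_X$. Let $B$ be the union of these sets $X$. Then $B$ contains $\bar c$, and $|B|\le rn$. Each of these $C_X$ maps to $\mathrm{chase}(A|_B,\Sigma)$ by a homomorphism that fixes $X$. The homomorphisms can be combined, since the nulls are disjoint. So $A|_B,\Sigma\models q(\bar c)$, and $A|_B$ with answer tuple $\bar c$ is a disjunct of $q^*$. ∎

### 5.2 Derivations Lift to Products

**Lemma 5.2.** *Let $\lambda$ be a $k$-labelling of a database $D$, let $G$ be padded, and let $C=\mathrm{chase}(D,\Sigma')$ for guarded TGDs $\Sigma'$ of any arity. Then $\lambda$ extends to a $k$-labelling of $C$ such that some homomorphism $C_G\to\mathrm{chase}(D_G,\Sigma')$ fixes $\mathrm{dom}(D_G)$.*

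*Proof.* We extend $\lambda$ and the homomorphism $e$ along the chase, starting with the identity on $D_G$.

Consider a step from $I$ to $I'$. Let $L$ be the label set of the image of the guard, or $\emptyset$ if the body is empty. Give each fresh null the label set $L$. All body and head facts of the step now have their labels in $L$, and $|L|\le s$.

Let $\eta$ be an $L$-clique. By (P2), $\beta^\eta\in I_G$ for every body fact $\beta$, and $e$ sends these facts into a model of $\Sigma'$. We can thus define $e(z^\eta)$, for the fresh nulls $z$, so that $e$ also sends $\beta^\eta$ into that model for every head fact $\beta$. Different cliques $\eta$ give different constants $z^\eta$, so these choices do not conflict.

Finally, (P3) extends every $\lambda(\beta)$-clique to an $L$-clique. Hence all new facts of $I'_G$ have been treated. ∎

By Lemma 5.1(1), $D$ and $D^+$ have the same $k$-labellings.

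**Corollary 5.3.** *If $G$ is padded, then $(D_G)^+=(D^+)_G$. In particular, $Q(D_G)=q^*((D^+)_G)$.*

*Proof.* By Lemma 5.1(1), a fact of $(D_G)^+$ is nullary or takes its constants from a single fact $\alpha^\eta$ of $D_G$. It therefore has the form $\beta^\eta$. Its projection $\beta$ is in $D^+$ by (P1), so $\beta^\eta\in(D^+)_G$.

Conversely, a fact of $(D^+)_G$ is in $C_G$ for $C=\mathrm{chase}(D,\Sigma)$. Its constants are in $\mathrm{dom}(D_G)$, by Lemma 5.1(1) and (P3). By Lemma 5.2, it is in $(D_G)^+$. ∎

### 5.3 The Upper Bound

*Proof of Proposition 3.3.* Suppose that $Q$ has no $k$-gadget, and let $w=w(k)$. By Corollary 5.3, the class $\mathcal K=\{D^+\mid D\text{ an }\mathbf S\text{-database}\}$ is closed under products with padded graphs. Its facts have at most $r$ distinct constants. If $q^*$ and $q^*_w$ differed on $\mathcal K$, then Lemma 4.1 with $t=s$ would yield a $k$-gadget for $Q$. Therefore

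$$Q(D)=q^*_w(D^+)\quad\text{for every }\mathbf S\text{-database }D.\tag{2}$$

To evaluate $Q$, compute $q^*_w$ and $D^+$ and apply (F2). This is an fpt algorithm.

Now let $Q'=(\mathbf S,\Sigma,q^*_w)$. The union $q^*_w$ is not empty, as it contains the result of identifying all variables in a disjunct of $q$. Equation (2) gives $Q(D)\subseteq Q'(D)$. The converse holds because every disjunct of $q^*$ entails $q$ under $\Sigma$. So $Q$ is equivalent to $Q'$. ∎

*Proof of Proposition 3.4.* Let $Q$ be equivalent to $Q'=(\mathbf S,\Sigma',q')$, where $q'$ has treewidth at most $w$. Let $G$ be the complete graph on $k-1=s(w+1)$ vertices. It is $s(w+1)$-padded and has no $k$-clique. Take any $D$, any $\bar c\in Q(D)$, and any $k$-labelling $\lambda$ of $D$ with $\lambda(\bar c)=\emptyset$. We show that $\bar c\in Q(D_G)$.

Some disjunct $p$ of $q'$ has a match $h$ in $(C,\bar c)$, where $C=\mathrm{chase}(D,\Sigma')$. Label $C$ as in Lemma 5.2. Fix a rooted tree decomposition of the existential variables of $p$ with bags of size at most $w+1$. For a bag $b$, the set $L_b=\bigcup_{y\in b}\lambda(h(y))$ has size at most $s(w+1)$. Going down the tree, use (P3) to choose an $L_b$-clique $\eta_b$ that agrees with the parent's clique on their common labels.

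Put $g(y)=h(y)^{\eta_b}$ for a bag $b$ that contains $y$. This does not depend on $b$, since such bags form a subtree. On answer variables, let $g$ agree with $h$.

The existential variables of any atom $\alpha$ of $p$ lie in one bag $b$, and $\bar c$ is unlabelled. So $g(\alpha)=h(\alpha)^{\eta_b}\in C_G$. Thus $g$ is a match in $(C_G,\bar c)$, and Lemma 5.2 gives $\bar c\in Q'(D_G)=Q(D_G)$. ∎

### 5.4 The FPT-Reduction

*Proof of Proposition 3.5.* We first show that being a $k$-gadget is decidable. Suppose that $G$ is padded and $\bar c\in Q(D_G)$. By Corollary 5.3, $q^*$ has a match in $((D^+)_G,\bar c)$. This match uses at most $rn$ constants, and each mentions at most $s$ vertices of $G$.

Let $G'$ be the subgraph induced by these vertices together with $s$ universal ones. It is padded, and the same match shows $\bar c\in Q(D_{G'})$. If $G$ has no $k$-clique, neither has $G'$. So Definition 3.2 need only be checked for graphs with at most $s(rn+1)$ vertices, which (F1) allows us to do.

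Now let $(H,\ell)$ be an instance of the clique problem. Put $k=\ell+s$, and obtain $G$ by adding $s$ universal vertices to $H$. Then $G$ has a $k$-clique iff $H$ has an $\ell$-clique.

Enumerate $\mathbb O$ and all triples $(D,\bar c,\lambda)$ in parallel, until some $Q\in\mathbb O$ with a $k$-gadget appears. The search terminates and depends only on $k$. Output $(Q,D_G,\bar c)$, which is correct by (1). The size of $Q$ is a computable function of $k$, and $D_G$ is built by trying at most $|V(G)|^s$ maps for each fact of $D$. This is an fpt-reduction, so (F3) completes the proof. ∎

Theorem 3.1 is now proved.

## 6 Constraint-Query Specifications

Main Results II and III of [5] concern *constraint-query specifications* (CQSs). These are pairs $(\Sigma,q)$ for which one decides $\bar c\in q(D)$ under the promise that $D\models\Sigma$. The parameter is the size of the pair. The lower bounds in these two results also follow from the above.

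A TGD is *frontier-guarded* if its body is empty or has an atom that contains all variables shared with the head. Let $\mathbb{FG}_m$ denote such TGDs with at most $m$ head atoms. In the next statement, CQs are non-empty and have distinct answer variables.

**Theorem 6.1.** *Fix $r,m\ge1$, and let $\mathbb C$ be $\mathbb G$ or $\mathbb{FG}_m$. Let $\mathbb O$ be a recursively enumerable class of CQSs with constraints from $\mathbb C$, over schemas of arity at most $r$. Suppose that for every $w$ there is $(\Sigma,q)\in\mathbb O$ such that no UCQ of treewidth at most $w$ agrees with $q$ on all finite models of $\Sigma$. Then evaluation for $\mathbb O$ is W[1]-hard.*

*Proof for $\mathbb{FG}_m$.* Put $t=ms$. We claim that $A\models\Sigma$ implies $A_G\models\Sigma$ whenever $G$ is $t$-padded.

Take a homomorphism from the body of $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ to $A_G$. As one atom contains $\bar x$, the image of $\bar x$ is $\bar a^\eta$ for a $\lambda(\bar a)$-clique $\eta$. By (P1), $\psi(\bar a,\bar b)\subseteq A$ for some $\bar b$. These facts have at most $t$ labels in total, so (P3) extends $\eta$ to a clique $\eta'$ on all of them. Then $\psi(\bar a^\eta,\bar b^{\eta'})\subseteq A_G$, which proves the claim.

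Closing $q$ under contractions does not change its meaning. For every $k$, Lemma 4.1 thus applies to some $(\Sigma,q)\in\mathbb O$, with $\mathcal K$ the finite models of $\Sigma$. Its conclusion is decidable for a given $(A,\bar c,\lambda)$, since a match mentions boundedly many vertices of $G$. The reduction of Section 5.4 now applies, with $t$ universal vertices in place of $s$, and its output $A_G$ satisfies $\Sigma$. ∎

*Proof for $\mathbb G$.* We follow the transfer in [5, Section 6.2]. To each $(\Sigma,q)\in\mathbb O$ over $\mathbf T$, associate the OMQ $Q=(\mathbf T,\Sigma,q)$.

Suppose that, for some $k$, none of these OMQs has a $k$-gadget. For each disjunct $p(\bar x)$ of $q$, equation (2) gives a disjunct $p'$ of $q^*_{w(k)}$ with a match in $(p^+,\bar x)$. Its answer variables are distinct because those of $p$ are. If $p'$ is empty, replace it by one atom of $p$. On models of $\Sigma$, $p$ implies $p'$ and $p'$ implies $q$. So $q$ agrees there with the union of the $p'$, whose treewidth is at most $\max\{w(k),r\}$. This contradicts the hypothesis. By Proposition 3.5, evaluating the associated OMQs is W[1]-hard.

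It remains to reduce this problem to evaluation for $\mathbb O$. We use finite controllability [4]: if a database and guarded TGDs do not entail a UCQ, then one of their finite models falsifies it.

Given $(Q,D,\bar c)$, apply this for each guarded set $X$ to $D^+|_X$ and $\Sigma$. As the UCQ, take the union of all Boolean CQs that they do not entail, with constants from $X$ and no more variables than $q$. Exhaustive search finds such a finite model $M_X$ in time depending only on $Q$.

Let $M=\bigcup_X M_X$, keeping the new constants disjoint. As in Lemma 5.1, $M$ is a model of $D$ and $\Sigma$, so $\bar c\in Q(D)$ implies $\bar c\in q(M)$. Conversely, a match in $(M,\bar c)$ splits into parts within the $M_X$ that share only constants of $D$. Each part, read as a CQ with those constants, is entailed by $D$ and $\Sigma$. Hence $\bar c\in Q(D)$. ∎

## 7 Conclusions

For recursively enumerable classes of bounded arity, the dichotomy for guarded OMQs follows from one finite iteration and two elementary properties of the guarded chase. The iteration applies to any class of databases of bounded arity that is closed under the product.

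We have not reproved the other results of [5], notably the exact complexity of deciding equivalence to a given treewidth and the polynomial-time upper bounds that it quotes for CQSs. We also do not treat data schemas of unbounded arity, for which see [12].

## References

[1] K. Asimi, L. Barto, V. Dalmau. The complexity of promise constraint satisfaction problem seen from the other side. arXiv:2402.06821, 2024.

[2] A. Atserias, A. Bulatov, V. Dalmau. On the power of $k$-consistency. *ICALP*, 2007.

[3] V. Bárány, M. Benedikt, B. ten Cate. Some model theory of guarded negation. *J. Symb. Log.* 83(4), 2018.

[4] V. Bárány, G. Gottlob, M. Otto. Querying the guarded fragment. *Log. Methods Comput. Sci.* 10(2), 2014.

[5] P. Barceló, V. Dalmau, C. Feier, C. Lutz, A. Pieris. The limits of efficiency for open- and closed-world query evaluation under guarded TGDs. *PODS*, 2020. arXiv:1912.12442.

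[6] P. Barceló, C. Feier, C. Lutz, A. Pieris. When is ontology-mediated querying efficient? *LICS*, 2019.

[7] A. Calì, G. Gottlob, M. Kifer. Taming the infinite chase: Query answering under expressive relational constraints. *J. Artif. Intell. Res.* 48, 2013.

[8] A. Calì, G. Gottlob, T. Lukasiewicz. A general Datalog-based framework for tractable query answering over ontologies. *J. Web Semant.* 14, 2012.

[9] C. Chekuri, A. Rajaraman. Conjunctive query containment revisited. *Theor. Comput. Sci.* 239(2), 2000.

[10] R. G. Downey, M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theor. Comput. Sci.* 141, 1995.

[11] R. Fagin, P. G. Kolaitis, R. J. Miller, L. Popa. Data exchange: Semantics and query answering. *Theor. Comput. Sci.* 336(1), 2005.

[12] C. Feier. Characterising fixed parameter tractability for query evaluation over guarded TGDs. *ICDT*, 2022. arXiv:2101.11727.

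[13] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54(1), 2007.

[14] D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.

[15] N. Robertson, P. D. Seymour. Graph minors. V. Excluding a planar graph. *J. Comb. Theory, Ser. B* 41(1), 1986.
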